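\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Hamilton--Jacobi equations for controlled gradient flows: a short passage from cylindrical test functions to Tataru's distance}
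\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conforti, Kraaij and Tonon defined viscosity solutions for controlled gradient flows in two ways: with cylindrical functions of squared distances, and with test functions containing Tataru's distance. We give a short proof that every sub- or supersolution of the first kind is one of the second kind. It holds on any complete metric space with a proper lower semi-continuous energy whose EVI gradient flow exists from every point. The proof freezes the time in the infimum defining Tataru's distance, and needs no large deviations and no weak topology. The original theorem states its conclusion for the weak semi-continuous regularization of the solution. For weakly semi-continuous sub- and supersolutions that statement is contained in ours; in general it is false, as we show by an example in $\ell^2$. The comparison principle that was deduced from it remains valid in full.
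\end{abstract}

\tableofcontents

\section{Introduction}

This paper simplifies one step in the well-posedness theory that Conforti, Kraaij and Tonon developed in \cite{CKT21,CKT23} for the equation
\begin{equation}\label{eq:formal}
f-\lambda Hf=h,\qquad Hf=-\ip{\grad f}{\grad\cE}+\frac12\|\grad f\|^2,
\end{equation}
on a metric space $(E,d)$. Formally, \eqref{eq:formal} is the dynamic programming equation for the gradient flow of an energy $\cE$, controlled at quadratic cost, with running reward $h$. The guiding example is an entropy on the Wasserstein space.

The gradients in \eqref{eq:formal} have no meaning in a general metric space. One therefore uses the Evolution Variational Inequality (EVI) to replace $H$ by an upper and a lower bound, written in terms of $d$ and $\cE$. Two such pairs of bounds are in use. The comparison principle of \cite{CKT21} concerns a pair $\widetilde H_\dagger,\widetilde H_\ddagger$ whose test functions contain Tataru's distance. The existence theorem of \cite{CKTT26}, set in the Wasserstein space, concerns a pair $H_\dagger,H_\ddagger$ whose test functions are smooth functions of finitely many squared distances. To combine the two, one must carry solutions from the second pair to the first. This is the subject of the main result of \cite{CKT23}, Theorem~3.15 there.\footnote{All statements about \cite{CKT23}, and all numbering, refer to the arXiv version of January 2024. We have not examined the journal version.}

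\paragraph{Tataru's distance and smooth test functions}
Tataru \cite{Tat92,Tat94} introduced his distance to handle unbounded dissipative drifts in infinite dimensions, and Crandall and Lions \cite{CL94} refined the method. The distance is an infimum over a time parameter. In Hilbert spaces, Feng \cite{Fen06} reached it from smooth test functions by replacing this infimum with a Laplace integral. The argument of \cite{CKT23}, the only earlier one we know in the metric setting, follows the same route. It passes through five intermediate pairs of Hamiltonians and uses Riemann sums, a refinement of Varadhan's lemma, Skorokhod's representation theorem and a stability result based on weak compactness. The case in which the EVI constant $\kappa$ vanishes needs one more approximation.

\paragraph{Contribution of this work}
We show that the infimum need not be replaced by an integral: one can test with a single time, chosen before the point. The resulting proof consists of Lemmas~\ref{lem:derivative} and~\ref{lem:almost} and the two steps of Section~\ref{sec:proof}. It treats sub- and supersolutions and all $\kappa\in\bR$ together. Its only outside ingredient is the basic regularizing effect of EVI flows.

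The outcome is Theorem~\ref{thm:main}. If $E$ is complete, $\cE$ is proper and lower semi-continuous, and the EVI flow exists on all of $E$, then subsolutions for $H_\dagger$ are subsolutions for $\widetilde H_\dagger$, and likewise for supersolutions. This is the result described in the introduction of \cite{CKT23}. We obtain it without three hypotheses made there: the weak topology, the geodesic property and the continuity of $h$.

Our statement differs in one respect from the printed form of \cite[Theorem~3.15]{CKT23}, whose conclusion concerns the weak upper semi-continuous regularization $u^*$ of the subsolution $u$. The proof given there has two parts. The first asserts that $u^*$ is again a subsolution for $H_\dagger$. The second, which occupies nearly all of the proof, carries weakly upper semi-continuous subsolutions from $H_\dagger$ to $\widetilde H_\dagger$. Theorem~\ref{thm:main} contains the second part. The first part is incorrect, and \emph{the printed statement about $u^*$ is false in general}; see Proposition~\ref{prop:counter}. Since Theorem~\ref{thm:main} applies to $u$ itself, regularization becomes unnecessary. In particular, we recover the comparison principle \cite[Corollary~3.17]{CKT23} under its original hypotheses, and under weaker ones; see Corollary~\ref{cor:comparison}.

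Several ingredients of our proof are borrowed. The use of EVI in the first order condition at an optimal time is \cite[Lemma~5.14]{CKT23}, and our Lemma~\ref{lem:derivative} is a variant of that computation. The square root is also smoothed in \cite{Fen06,CKT23}, and base points are moved along the flow in \cite[Lemma~5.17]{CKT23}. Replacing an infimum of functions by an optimal member of the family is a classical device for viscosity solutions, familiar from inf- and sup-convolutions \cite{CIL92}. Perturbing an almost minimizer into an exact one is the idea behind Ekeland's principle \cite{Eke74}. What we add is that these elementary steps suffice when taken in the right order.

\paragraph{Organization}
Section~\ref{sec:idea} explains the idea. Section~\ref{sec:setting} contains the definitions and the statements. Section~\ref{sec:prep} gives the two lemmas, and Section~\ref{sec:proof} the proof of Theorem~\ref{thm:main}. The counterexample is in Appendix~\ref{app:counter}.

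\section{Introduction to the method}\label{sec:idea}

This section is informal and is not used in the proofs.

\subsection{The computation at an optimal time}

Take $\kappa=0$, so that Tataru's distance is $d_T(\pi,\mu)=\inf_{t\ge0}\{t+d(\pi,\mu(t))\}$, where $\mu(t)$ is the gradient flow from $\mu$. Suppose that $\pi$ maximizes $u-\frac a2d^2(\cdot,\rho)-b\,d_T(\cdot,\mu)$ and that $t$ is optimal for $d_T(\pi,\mu)$. Then $\pi$ also maximizes
\[
u-\frac a2d^2(\cdot,\rho)-b\,d(\cdot,\mu(t)).
\]
Apart from the singularity of the square root, this is a test with a cylindrical function. Its last term has slope at most $b$. It contributes $b\,[\cE(\mu(t))-\cE(\pi)]/d(\pi,\mu(t))$ to the drift part of $H_\dagger$. By optimality of $t$ and EVI,
\[
0\le 1+\frac{\dd^+}{\dd t}d(\pi,\mu(t))\le 1-\frac{\cE(\mu(t))-\cE(\pi)}{d(\pi,\mu(t))},
\]
so this contribution is at most $b$ as well. These are exactly the two bounds built into $\widetilde H_\dagger$.

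\subsection{Choosing the time before the point}

Maximizers need not exist, and the definition of a subsolution only supplies some maximizing sequence, which depends on the test function. The time must therefore be chosen first. This is possible because two suprema commute:
\[
\sup_\pi\Big\{u(\pi)-\frac a2d^2(\pi,\rho)-b\,d_T(\pi,\mu)\Big\}
=\sup_{t\ge0}\,\sup_\pi\Big\{u(\pi)-\frac a2d^2(\pi,\rho)-bt-b\,d(\pi,\mu(t))\Big\}.
\]
If $t$ almost attains the outer supremum, then it is almost optimal for $d_T(\pi,\mu)$ at \emph{every} $\pi$ that almost attains the inner one. Lemma~\ref{lem:almost} shows that almost optimality is enough.

\paragraph{Frequently used notation}
We write $\hat\kappa=\min\{\kappa,0\}$, and $\frac{\dd^+}{\dd t}$ for the upper right derivative. The set where a functional $\phi$ is finite is $\cD(\phi)$. Topological terms refer to $d$ unless they carry the word ``weak''.

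\section{EVI-gradient flows and main results}\label{sec:setting}

\subsection{Set-up}

\begin{assumption}[Space, energy and flow]\label{ass:flow}
The metric space $(E,d)$ is complete, and $\cE:E\to(-\infty,+\infty]$ is lower semi-continuous with $\cD(\cE)\ne\emptyset$. For some $\kappa\in\bR$, the energy has an $\mathrm{EVI}_\kappa$ gradient flow on $E$. This is a semigroup of continuous maps $\mu\mapsto\mu(t)$, $t\ge0$, with $\mu(0)=\mu$, whose trajectories are continuous, lie in $\cD(\cE)$ for $t>0$, and satisfy
\begin{equation}\label{eq:EVI}\tag{$\mathrm{EVI}_\kappa$}
\frac12\frac{\dd^+}{\dd t}d^2(\pi,\mu(t))\le\cE(\pi)-\cE(\mu(t))-\frac\kappa2d^2(\pi,\mu(t)),\qquad \pi\in\cD(\cE),\ t\ge0.
\end{equation}
\end{assumption}

The local slope at $\rho\in\cD(\cE)$ is $|\partial\cE|(\rho)=\limsup_{\pi\to\rho}(\cE(\rho)-\cE(\pi))^+/d(\rho,\pi)$. The information functional is $I=|\partial\cE|^2$ on $\cD(\cE)$ and $I=+\infty$ elsewhere. We quote the following standard properties of the flow.

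\begin{lemma}[{\cite[Theorem~3.5]{MS20}}]\label{lem:EVI}
Under Assumption~\ref{ass:flow}, let $\mu\in E$. Then $\mu(t)\in\cD(I)$ for every $t>0$, and $t\mapsto\cE(\mu(t))$ is non-increasing on $[0,\infty)$ and continuous on $(0,\infty)$.
\end{lemma}

The next two assumptions play no role in Theorem~\ref{thm:main}. The first is \cite[Assumption~3.4]{CKT23}; we need it only to relate our statements to those of that paper. The second enters through the comparison principle of \cite{CKT21}. For $\rho\in E$ and $r,c\in\bR$, put
\[
K^\rho_{r,c}=\{\pi\in E: d(\pi,\rho)\le r,\ \cE(\pi)\le c\}.
\]

\begin{assumption}[Weak topology]\label{ass:weak}
The space $E$ carries a topology, called weak, that is coarser than the metric one. In this topology $d$ is lower semi-continuous on $E\times E$, the energy is lower semi-continuous on metric balls, and every $K^\rho_{r,c}$ is compact.
\end{assumption}

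\begin{assumption}[Geodesics]\label{ass:geo}
The space $E$ is geodesic. Whenever $I(\rho)+\cE(\pi)<\infty$, some constant speed geodesic $\zeta:[0,1]\to E$ from $\rho$ to $\pi$ has the following property. For each $\theta>0$ there are $\tau>0$ and a curve $\zeta_\theta:[0,\tau]\to E$ with
\[
\limsup_{t\downarrow0}\frac{d(\zeta_\theta(t),\zeta(t))}{t}\le\theta,\qquad
\liminf_{t\downarrow0}\frac{\cE(\zeta_\theta(t))-\cE(\rho)}{t}\le|\partial\cE|(\rho)\,(d(\rho,\pi)+\theta).
\]
\end{assumption}

\subsection{The two pairs of Hamiltonians}

A Hamiltonian is a set of pairs $(f,g)$, where $f$ is a test function and $g$ is its image. After an overall change of sign, the lower Hamiltonians of \cite{CKT23} differ from the upper ones only in the sign of one term. We record that sign by $\sigma\in\{1,-1\}$. For $\pi\in E$, $\rho\in\cD(\cE)$, $a>0$ and $p\ge0$, set
\begin{align*}
\Delta(\pi,\rho)&=\cE(\rho)-\cE(\pi)-\frac\kappa2d^2(\pi,\rho),\\
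G_{\sigma,a}(\pi,\rho,p)&=a\,\Delta(\pi,\rho)+\sigma\frac{a^2}2d^2(\pi,\rho)+a\,p\,d(\pi,\rho)+\frac12p^2.
\end{align*}
Both equal $-\infty$ when $\pi\notin\cD(\cE)$, and $G_{\sigma,a}$ is non-decreasing in $p$.

\begin{definition}[Cylindrical Hamiltonians]\label{def:cyl}
Let $a>0$, $k\ge1$ and $\rho,\mu_1,\dots,\mu_k\in\cD(I)$. Let $\varphi:[0,\infty)^k\to\bR$ be smooth with $\partial_i\varphi>0$ for all $i$. Write $\bm r(\pi)=(\frac12d^2(\pi,\mu_i))_{i=1}^k$ and $w_i(\pi)=\partial_i\varphi(\bm r(\pi))$. The set $H_\sigma$ consists of all pairs
\begin{align*}
f(\pi)&=\frac a2d^2(\pi,\rho)+\varphi(\bm r(\pi)),\\
g(\pi)&=G_{\sigma,a}\Big(\pi,\rho,\sum_{i=1}^kw_i(\pi)\,d(\pi,\mu_i)\Big)+\sum_{i=1}^kw_i(\pi)\,\Delta(\pi,\mu_i).
\end{align*}
We put $H_\dagger=H_1$ and $H_\ddagger=\{(-f,-g):(f,g)\in H_{-1}\}$.
\end{definition}

\begin{definition}[Hamiltonians with Tataru's distance]\label{def:tat}
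Tataru's distance is
\[
d_T(\pi,\mu)=\inf_{t\ge0}\big\{t+e^{\hat\kappa t}d(\pi,\mu(t))\big\}.
\]
The set $\widetilde H_\sigma$ consists of all pairs
\[
f(\pi)=\frac a2d^2(\pi,\rho)+b\,d_T(\pi,\mu)+c,\qquad g(\pi)=G_{\sigma,a}(\pi,\rho,b)+b,
\]
with $a,b>0$, $c\in\bR$, $\rho\in\cD(\cE)$ and $\mu\in E$. We put $\widetilde H_\dagger=\widetilde H_1$ and $\widetilde H_\ddagger=\{(-f,-g):(f,g)\in\widetilde H_{-1}\}$.
\end{definition}

Expanding $G_{\sigma,a}$ gives the operators of \cite[Definitions~3.10 and~3.13]{CKT23} term by term.

\subsection{Main results}

We use the sequential notion of solution of \cite{FK06,Fen06}, as does \cite{CKT23}.

\begin{definition}\label{def:visc}
Let $A$ be a Hamiltonian, $\lambda>0$ and $h:E\to\bR$. A bounded upper semi-continuous function $u$ is a \emph{(viscosity) subsolution} of $f-\lambda Af=h$ if each $(f,g)\in A$ admits a sequence $(\pi_n)$ in $E$ with
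\[
\lim_{n\to\infty}(u-f)(\pi_n)=\sup_E(u-f),\qquad\limsup_{n\to\infty}(u-\lambda g-h)(\pi_n)\le0.
\]
A bounded lower semi-continuous function $v$ is a \emph{(viscosity) supersolution} if each $(f,g)\in A$ admits a sequence $(\pi_n)$ in $E$ with
\[
\lim_{n\to\infty}(v-f)(\pi_n)=\inf_E(v-f),\qquad\liminf_{n\to\infty}(v-\lambda g-h)(\pi_n)\ge0.
\]
\end{definition}

\begin{remark}\label{rem:sign}
A function $v$ is a supersolution of $f-\lambda H_\ddagger f=h$ if and only if $-v$ is a subsolution of $f-\lambda H_{-1}f=-h$. The same holds for $\widetilde H_\ddagger$ and $\widetilde H_{-1}$.
\end{remark}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:flow} holds, and let $\lambda>0$ and $h:E\to\bR$.
\begin{enumerate}[(a)]
\item Every subsolution of $f-\lambda H_\dagger f=h$ is a subsolution of $f-\lambda\widetilde H_\dagger f=h$.
\item Every supersolution of $f-\lambda H_\ddagger f=h$ is a supersolution of $f-\lambda\widetilde H_\ddagger f=h$.
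\end{enumerate}
\end{theorem}

Under Assumption~\ref{ass:weak}, let $u^*$ be the least weakly upper semi-continuous majorant of $u$, and let $v_*=-(-v)^*$. Theorem~3.15 of \cite{CKT23} assumes in addition that $E$ is geodesic and that $h$ is bounded and weakly continuous. For a subsolution $u$ for $H_\dagger$ and a supersolution $v$ for $H_\ddagger$, it states the conclusions of (a) and (b) for $u^*$ and $v_*$.

Theorem~\ref{thm:main} gives that conclusion whenever $u^*$ is a subsolution for $H_\dagger$, in particular whenever $u$ is weakly upper semi-continuous, and likewise for $v_*$. The sub- and supersolutions constructed in \cite[Theorem~2.7]{CKTT26} are of this kind. Without such a condition the conclusion can fail.

\begin{proposition}\label{prop:counter}
On $E=\ell^2$ with its usual weak topology, there are an energy satisfying Assumptions~\ref{ass:flow} and~\ref{ass:weak}, a bounded weakly continuous $h$ and a bounded smooth $u$ such that:
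\begin{enumerate}[(a)]
\item $u$ is a subsolution of $f-H_\dagger f=h$, but $u^*$ is not a subsolution of $f-\widetilde H_\dagger f=h$;
\item $v=-u$ is a supersolution of $f-H_\ddagger f=-h$, but $v_*$ is not a supersolution of $f-\widetilde H_\ddagger f=-h$.
\end{enumerate}
\end{proposition}

The purpose of carrying over solutions is to apply the following result. It is \cite[Theorem~2.13 and Remark~2.14]{CKT21}, in the form recorded in \cite[Theorem~3.16]{CKT23}. We use it only for Corollary~\ref{cor:comparison}.

\begin{theorem}[Conforti, Kraaij and Tonon]\label{thm:CKT}
Suppose that Assumptions~\ref{ass:flow} and~\ref{ass:geo} hold. Let $\lambda>0$, and let $h^\dagger,h^\ddagger$ be bounded, continuous, and uniformly continuous on every $K^\rho_{r,c}$. If $u$ is a subsolution of $f-\lambda\widetilde H_\dagger f=h^\dagger$ and $v$ is a supersolution of $f-\lambda\widetilde H_\ddagger f=h^\ddagger$, then $\sup_E(u-v)\le\sup_E(h^\dagger-h^\ddagger)$.
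\end{theorem}

\begin{corollary}\label{cor:comparison}
Suppose that Assumptions~\ref{ass:flow} and~\ref{ass:geo} hold, and let $\lambda,h^\dagger,h^\ddagger$ be as in Theorem~\ref{thm:CKT}. If $u$ is a subsolution of $f-\lambda H_\dagger f=h^\dagger$ and $v$ is a supersolution of $f-\lambda H_\ddagger f=h^\ddagger$, then
\[
\sup_E(u-v)\le\sup_E(h^\dagger-h^\ddagger).
\]
If Assumption~\ref{ass:weak} also holds, this applies to all bounded weakly continuous $h^\dagger,h^\ddagger$, which is \cite[Corollary~3.17]{CKT23}.
\end{corollary}

\begin{proof}
The first claim follows from Theorems~\ref{thm:main} and~\ref{thm:CKT}. For the second, let $h$ be weakly continuous, hence continuous, and let $K=K^\rho_{r,c}$ and $\eta>0$. The set $\{(\pi,\pi')\in K\times K:|h(\pi)-h(\pi')|\ge\eta\}$ is weakly compact. If it is not empty, the weakly lower semi-continuous function $d$ attains a minimum on it, and this minimum is positive. So $h$ is uniformly continuous on $K$.
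\end{proof}

\section{Preparations for the proof of Theorem \ref{thm:main}}\label{sec:prep}

In this section and the next, only Assumption~\ref{ass:flow} is in force.

\subsection{A test function for each time}

Fix $\mu\in E$ and $\eps>0$. For $t,r\ge0$ let
\[
\varphi_\eps(t,r)=t+\sqrt{\eps^2+2e^{2\hat\kappa t}r}.
\]
This function is smooth, and
\begin{equation}\label{eq:partials}
\partial_r\varphi_\eps=\frac{e^{2\hat\kappa t}}{\sqrt{\eps^2+2e^{2\hat\kappa t}r}}>0,\qquad
\partial_t\varphi_\eps=1+2\hat\kappa r\,\partial_r\varphi_\eps .
\end{equation}
For $\pi\in E$ put
\[
T_\eps(\pi,t)=\varphi_\eps\big(t,\tfrac12d^2(\pi,\mu(t))\big),\qquad
w_\eps(\pi,t)=\partial_r\varphi_\eps\big(t,\tfrac12d^2(\pi,\mu(t))\big).
\]
Directly from these formulas,
\begin{gather}
d_T(\pi,\mu)\le T_\eps(\pi,t)\le t+e^{\hat\kappa t}d(\pi,\mu(t))+\eps,\label{eq:sandwich}\\
w_\eps(\pi,t)\,d(\pi,\mu(t))\le e^{\hat\kappa t}\le1.\label{eq:slope}
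\end{gather}
Inequality \eqref{eq:slope} will control the first sum in the function $g$ of Definition~\ref{def:cyl}. The next two lemmas control the second sum.

\begin{lemma}\label{lem:derivative}
For $\pi\in\cD(\cE)$ and $t>0$,
\[
\frac{\dd^+}{\dd t}T_\eps(\pi,t)\le1-w_\eps(\pi,t)\,\Delta(\pi,\mu(t)).
\]
\end{lemma}

\begin{proof}
Write $r(t)=\frac12d^2(\pi,\mu(t))$ and $w=w_\eps(\pi,t)$. In this notation \eqref{eq:EVI} reads $\frac{\dd^+}{\dd t}r(t)\le-\Delta(\pi,\mu(t))-2\kappa r(t)$. Since $r$ is continuous and $\varphi_\eps$ is smooth with $\partial_r\varphi_\eps>0$, the chain rule holds for the upper right derivative. By \eqref{eq:partials},
\[
\frac{\dd^+}{\dd t}T_\eps(\pi,t)=1+2\hat\kappa r(t)\,w+w\,\frac{\dd^+}{\dd t}r(t)
\le1-w\,\Delta(\pi,\mu(t))+2(\hat\kappa-\kappa)\,r(t)\,w.
\]
The last term is non-positive because $\hat\kappa\le\kappa$.
\end{proof}

\subsection{Almost optimal times}

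\begin{lemma}\label{lem:almost}
Let $(\pi_n)$ be a $d$-bounded sequence in $\cD(\cE)$, and let $(t_n)$ be a bounded sequence in $[\eps,\infty)$. Suppose that
\[
\delta_n:=T_\eps(\pi_n,t_n)-\inf_{s\ge t_n}T_\eps(\pi_n,s)\longrightarrow0.
\]
Then $\limsup_{n\to\infty}w_\eps(\pi_n,t_n)\,\Delta(\pi_n,\mu(t_n))\le1$.
\end{lemma}

\begin{proof}
The function $s\mapsto T_\eps(\pi_n,s)+(s-t_n)^2$ is continuous and tends to $+\infty$, so it has a minimizer $s_n$ on $[t_n,\infty)$. Comparison with $s=t_n$ gives $(s_n-t_n)^2\le\delta_n$. The upper right derivative at $s_n$ is non-negative, so Lemma~\ref{lem:derivative} gives
\begin{equation}\label{eq:atsn}
w_\eps(\pi_n,s_n)\,\Delta(\pi_n,\mu(s_n))\le1+2(s_n-t_n)\le1+2\sqrt{\delta_n}.
\end{equation}

It remains to replace $s_n$ by $t_n$. Pass to a subsequence that realizes the upper limit in the statement, and along which $t_n\to t\ge\eps$ and $d(\pi_n,\mu(t))\to\ell<\infty$. Then $s_n\to t$, and both $d(\pi_n,\mu(t_n))$ and $d(\pi_n,\mu(s_n))$ tend to $\ell$. Hence $w_\eps(\pi_n,t_n)$ and $w_\eps(\pi_n,s_n)$ have the same limit $\bar w=\partial_r\varphi_\eps(t,\ell^2/2)>0$. Moreover, $\cE(\pi_n)$ cancels in the difference
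\begin{multline*}
\Delta(\pi_n,\mu(t_n))-\Delta(\pi_n,\mu(s_n))\\
=\cE(\mu(t_n))-\cE(\mu(s_n))-\frac\kappa2\big[d^2(\pi_n,\mu(t_n))-d^2(\pi_n,\mu(s_n))\big],
\end{multline*}
which tends to $0$ by Lemma~\ref{lem:EVI}. Thus \eqref{eq:atsn} yields $\limsup_n\Delta(\pi_n,\mu(t_n))\le1/\bar w$, and the claim follows.
\end{proof}

The cancellation of $\cE(\pi_n)$ is the reason why no compactness in $E$ is needed: only sequences of real numbers have to converge.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $\sigma\in\{1,-1\}$ and let $u$ be a subsolution of $f-\lambda H_\sigma f=h$. By Remark~\ref{rem:sign}, both parts of the theorem follow once we show that $u$ is a subsolution of $f-\lambda\widetilde H_\sigma f=h$.

Fix $(f,g)\in\widetilde H_\sigma$ with parameters $a,b,c,\rho,\mu$. The constant $c$ has no effect on Definition~\ref{def:visc}, so we take $c=0$. We write $G=G_{\sigma,a}$ and use the notation of Section~\ref{sec:prep} for this $\mu$.

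\subsection{Freezing the time}

Fix $\eps>0$ and set
\[
\Phi_\eps(\pi,t)=u(\pi)-\frac a2d^2(\pi,\rho(\eps))-b\,T_\eps(\pi,t),\qquad
M_\eps=\sup_{t\ge\eps}\,\sup_{\pi\in E}\Phi_\eps(\pi,t).
\]
The number $M_\eps$ is finite because $u$ is bounded. For each $n\ge1$ choose $t_n\ge\eps$ with $\sup_\pi\Phi_\eps(\pi,t_n)>M_\eps-1/n$.

By Lemma~\ref{lem:EVI}, the points $\rho(\eps)$ and $\mu(t_n)$ belong to $\cD(I)$. Definition~\ref{def:cyl}, with $k=1$ and $\varphi=b\,\varphi_\eps(t_n,\cdot)$, therefore shows that $H_\sigma$ contains the pair
\begin{align*}
f_n(\pi)&=\frac a2d^2(\pi,\rho(\eps))+b\,T_\eps(\pi,t_n),\\
g_n(\pi)&=G\big(\pi,\rho(\eps),b\,w_\eps(\pi,t_n)\,d(\pi,\mu(t_n))\big)+b\,w_\eps(\pi,t_n)\,\Delta(\pi,\mu(t_n)).
\end{align*}
Since $u-f_n=\Phi_\eps(\cdot,t_n)$, the subsolution property provides a point $\pi_n$ with
\begin{equation}\label{eq:test}
\Phi_\eps(\pi_n,t_n)>M_\eps-\frac1n,\qquad(u-\lambda g_n-h)(\pi_n)\le\frac1n.
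\end{equation}

We check the hypotheses of Lemma~\ref{lem:almost}. The second inequality forces $g_n(\pi_n)>-\infty$, so $\pi_n\in\cD(\cE)$. The first gives
\[
\frac a2d^2(\pi_n,\rho(\eps))+b\,t_n\le\sup_Eu-M_\eps+1,
\]
so $(\pi_n)$ and $(t_n)$ are bounded. Finally, for $s\ge t_n$ we have $\Phi_\eps(\pi_n,s)\le M_\eps<\Phi_\eps(\pi_n,t_n)+1/n$, so $0\le\delta_n\le1/(bn)$.

Lemma~\ref{lem:almost} now bounds the second term of $g_n(\pi_n)$. The first term is bounded by \eqref{eq:slope} and the monotonicity of $G$ in $p$. Together they give
\[
g_n(\pi_n)\le G(\pi_n,\rho(\eps),b)+b+o(1)\qquad\text{as }n\to\infty.
\]
Insert this and $d_T\le T_\eps$ into \eqref{eq:test}, and take $\pi^\eps=\pi_n$ with $n$ large. We obtain a point $\pi^\eps\in\cD(\cE)$ such that
\begin{align}
u(\pi^\eps)-\frac a2d^2(\pi^\eps,\rho(\eps))-b\,d_T(\pi^\eps,\mu)&\ge M_\eps-\eps,\label{eq:max}\\
u(\pi^\eps)-\lambda\big[G(\pi^\eps,\rho(\eps),b)+b\big]-h(\pi^\eps)&\le\eps.\label{eq:ineq}
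\end{align}

\subsection{Removing the smoothing}

Let $\eps\downarrow0$, so that $\rho(\eps)\to\rho$. For fixed $\pi\in E$ and $t>0$ we have $M_\eps\ge\Phi_\eps(\pi,t)$ as soon as $\eps\le t$. By \eqref{eq:sandwich},
\[
\liminf_{\eps\downarrow0}M_\eps\ge u(\pi)-\frac a2d^2(\pi,\rho)-b\big[t+e^{\hat\kappa t}d(\pi,\mu(t))\big].
\]
The flow is continuous at $t=0$, so the infimum defining $d_T$ may be restricted to $t>0$. Taking the supremum over $t>0$ and $\pi\in E$ therefore gives
\begin{equation}\label{eq:M}
\liminf_{\eps\downarrow0}M_\eps\ge\sup_E(u-f).
\end{equation}

By \eqref{eq:max}, \eqref{eq:M} and the boundedness of $u$, the distance $d(\pi^\eps,\rho(\eps))$ stays bounded as $\eps\downarrow0$. Replacing $\rho(\eps)$ by $\rho$ thus changes this distance, and its square, by $o(1)$. Also $\cE(\rho(\eps))\le\cE(\rho)$ by Lemma~\ref{lem:EVI}. Hence $G(\pi^\eps,\rho(\eps),b)+b\le g(\pi^\eps)+o(1)$, and \eqref{eq:max}--\eqref{eq:M} give
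\[
\lim_{\eps\downarrow0}(u-f)(\pi^\eps)=\sup_E(u-f),\qquad\limsup_{\eps\downarrow0}(u-\lambda g-h)(\pi^\eps)\le0.
\]
So $(\pi^{1/m})_{m\ge1}$ is a sequence as required in Definition~\ref{def:visc}. This proves Theorem~\ref{thm:main}.\qed

\appendix

\section{Weak regularization does not preserve solutions}\label{app:counter}

This appendix is independent of Sections~\ref{sec:prep} and~\ref{sec:proof}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $E=\ell^2$, with norm $|\cdot|$ and standard basis $(e_n)$, and write $x_1=\ip{x}{e_1}$. Take $\kappa=0$ and
\[
\cE(x)=\frac16(1+|x|^2)^3,\qquad u(x)=-\frac{x_1^2}{1+|x|^2},\qquad h(x)=-\min\{x_1^2,1\}.
\]
The function $u$ is bounded and smooth, and $h$ is bounded and weakly continuous. By Remark~\ref{rem:sign}, it suffices to check the assumptions and to show, for both values of $\sigma$, that $u$ is a subsolution of $f-H_\sigma f=h$ while $u^*$ is not a subsolution of $f-\widetilde H_\sigma f=h$.

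\smallskip
\emph{Step 1: the assumptions.} The energy is smooth and convex. Its gradient $\nabla\cE(x)=(1+|x|^2)^2x$ is Lipschitz on bounded sets. The norm does not increase along solutions of $\dot x=-\nabla\cE(x)$, so these exist for all $t\ge0$ and form a semigroup of continuous maps. The convexity inequality
\begin{equation}\label{eq:convex}
-\ip{x-\nu}{\nabla\cE(x)}\le\cE(\nu)-\cE(x)=\Delta(x,\nu)
\end{equation}
gives $\mathrm{EVI}_0$. The distance and the energy are convex and continuous, hence weakly lower semi-continuous. The sets $K^\rho_{r,c}$ are closed, bounded and convex, hence weakly compact.

\smallskip
\emph{Step 2: a pointwise inequality.} Write $y=(1+|x|^2)^{-1}\in(0,1]$. Then $\nabla u=-2x_1y\,(e_1-x_1y\,x)$ and $\nabla\cE=y^{-2}x$. Using $y|x|^2=1-y$, we find
\[
\ip{\nabla u}{\nabla\cE}=-2x_1^2,\qquad|\nabla u|^2=4x_1^2y^2\big(1-x_1^2y(1+y)\big)\le4x_1^2y^2.
\]
Therefore
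\begin{equation}\label{eq:classical}
u+\ip{\nabla u}{\nabla\cE}+\frac12|\nabla u|^2\le x_1^2\,(2y^2-y-2)\le-x_1^2\le h.
\end{equation}

\smallskip
\emph{Step 3: $u$ is a subsolution for $H_\sigma$.} Let $(f,g)\in H_\sigma$, in the notation of Definition~\ref{def:cyl}. Then $\nabla f(x)=a(x-\rho)+z$, where $z=\sum_iw_i(x)(x-\mu_i)$ has norm at most $p=\sum_iw_i(x)|x-\mu_i|$. By the Cauchy--Schwarz inequality,
\[
\sigma\frac{a^2}2|x-\rho|^2+ap|x-\rho|+\frac12p^2\ge-\frac{a^2}2|x-\rho|^2-a\ip{x-\rho}{z}-\frac12|z|^2=-\frac12|\nabla f(x)|^2.
\]
Together with \eqref{eq:convex} for $\nu=\rho,\mu_1,\dots,\mu_k$, this yields
\begin{equation}\label{eq:glower}
g\ge-\ip{\nabla f}{\nabla\cE}-\frac12|\nabla f|^2.
\end{equation}
By Ekeland's principle \cite{Eke74}, a $C^1$ function on a Hilbert space that is bounded above has a maximizing sequence along which its gradient tends to $0$. Let $(x^n)$ be such a sequence for $u-f$. It is bounded, because $f\ge\frac a2|\cdot-\rho|^2+\varphi(0)$. Since $\nabla u$ and $\nabla\cE$ are bounded on bounded sets and $|\nabla f(x^n)-\nabla u(x^n)|\to0$, inequalities \eqref{eq:classical} and \eqref{eq:glower} give $\limsup_n(u-g-h)(x^n)\le0$.

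\smallskip
\emph{Step 4: $u^*=0$.} As $u\le0$, we have $u^*\le0$. For $x\in E$ and $R>0$, the sequence $x+Re_n$ converges weakly to $x$. Hence
\[
u^*(x)\ge\lim_{n\to\infty}u(x+Re_n)=-\frac{x_1^2}{1+|x|^2+R^2}.
\]
Now let $R\to\infty$.

\smallskip
\emph{Step 5: $0$ is not a subsolution for $\widetilde H_\sigma$.} Take $(f,g)\in\widetilde H_\sigma$ with $a=1$, $b=\frac12$, $c=0$ and $\rho=\mu=e_1$. Then $f(e_1)=0$ and $f\ge\frac12|\cdot-e_1|^2$, so every maximizing sequence of $-f$ converges in norm to $e_1$. The functions $g$ and $h$ are continuous. Along any such sequence, $-g-h$ therefore tends to
\[
-g(e_1)-h(e_1)=-b-\frac{b^2}2+1=\frac38>0.\qedhere
\]
\end{proof}

\begin{remark}
The step of \cite{CKT23} that fails is in the proof of Lemma~4.3 there. It identifies $u^*-f$ with $(u-f)^*$ for weakly lower semi-continuous $f$, and deduces that $\sup(u^*-f)=\sup(u-f)$. Lower semi-continuity of $f$ gives only $u^*-f\ge(u-f)^*$. In the example above, with $f=\frac12|\cdot-e_1|^2$, one has $\sup(u^*-f)=0>\sup(u-f)$.
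\end{remark}

\end{document}
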